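# GLOBAL CONVERGENCE OF A DAMPED INEXACT NEWTON REGULARIZATION FOR IMPEDANCE TOMOGRAPHY ON A CLASS OF ANALYTIC CONDUCTIVITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder's convergence theory for inexact Newton regularizations [*SIAM J. Numer. Anal.*, 43 (2005), pp. 604–622] needs a good starting guess and a factorization of the derivative, which was left unverified for impedance tomography. For this problem we give a damped inexact Newton iteration that needs neither. We consider a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, with data on the whole boundary and known bounds for the conductivity. The Taylor series of the logarithm of the true conductivity is assumed to converge normally on a ball containing the closure of the domain. The iteration uses a one-sided residual and an $L^2$-norm with an explicit weight. If the exponent of the weight is large enough, then it reaches an $L^2$-error $\mathrm O(\sqrt\delta)$ at noise level $\delta$ from every measurable starting guess within the bounds. It takes $\mathrm O(|\log\delta|)$ Newton steps and $\mathrm O(|\log\delta|^d)$ boundary inputs. The main tool represents the weighted conductivity as a sum of squared gradients of solutions. This also turns the inverse problem, on this infinite-dimensional class, into a convex program. The same results hold for positive potentials.

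**Key words.** nonlinear ill-posed problems, inexact Newton iteration, impedance tomography, global convergence, sums of squares

**AMS subject classifications.** 65J20, 65J22, 35R30

## 1. Introduction

Impedance tomography asks for the coefficient $\gamma$ in

$$\nabla\cdot(\gamma\nabla u)=0\quad\text{in }\Omega\subset\mathbb R^d,\tag{1.1}$$

given noisy measurements of the Dirichlet-to-Neumann map $\Lambda_\gamma$. Alongside we treat the same question for

$$-\Delta u+\gamma u=0\quad\text{in }\Omega.\tag{1.2}$$

Both lead to a nonlinear ill-posed equation $F(\gamma)=y^\delta$. Here $F(\gamma)$ is a symmetric matrix of measurements, and $y^\delta$ approximates the exact data $F(\gamma^+)$ up to a known noise level $\delta$.

An inexact Newton regularization, such as `REGINN`, corrects the current iterate by a stable approximate solution of the linearized equation. With conjugate gradients as inner iteration, Hanke [10] proved convergence and Rieder [22] proved rates. The rates require a source condition, a starting guess close to $\gamma^+$, and the factorization

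$$F'(v)=Q(v,w)F'(w),\qquad\|I-Q(v,w)\|\le C_Q\|v-w\|.\tag{1.3}$$

Rieder names impedance tomography as an application for which (1.3) had not been verified, and he regards the weakening or removal of (1.3) as the most urgent task [22, section 7].

Jin [13] later obtained optimal rates for several linear inner iterations. For impedance tomography, the weaker tangential cone condition was verified by Lechleiter and Rieder [20] in finite dimensions and by Kindermann [16] under monotonicity or source conditions. Kaltenbacher [14] obtained a different range invariance for coefficient problems by enlarging the parameter space. These results are local.

Global results use other methods. The D-bar method [18] is a direct reconstruction with a logarithmic rate, for far rougher conductivities than ours. For finitely many unknowns there are globally convergent algorithms [2, 12], and Harrach [11] showed that a suitable linear cost makes the problem a convex semidefinite program. Carleman weights convexify a truncated Fourier model [17]. The convex lifting in [1] is exact under a source condition, which is left open there for boundary data. We know of no Newton-type iteration that has been shown to converge from arbitrary starting guesses on an infinite-dimensional class of conductivities.

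The present paper provides one. Let $\mathcal K$ be the set of measurable functions on $\Omega$ with values in $[\gamma_{\min},\gamma_{\max}]$, where $\gamma_{\min}>0$. Fix

$$\kappa:=\gamma_{\max}/\gamma_{\min},\qquad0<\theta\le\frac1{5\kappa^2},\qquad\eta:=1-\theta/4,\qquad\alpha_n:=\eta^n.\tag{1.4}$$

Let $\overline\Omega$ lie in the open unit ball $B$. For $\nu\ge2$ put

$$c(x):=(1-|x|^2)^{-\nu},\qquad\omega:=\begin{cases}\Delta c&\text{for (1.1)},\\ c&\text{for (1.2)},\end{cases}\qquad\|h\|_\omega^2:=\int_\Omega h^2\omega .$$

Note that $\omega\ge1$. Given $\gamma_n\in\mathcal K$, set $A_n:=F'(\gamma_n)$, $b_n:=y^\delta-\delta I-F(\gamma_n)$, and

$$\Phi_n(z):=\frac12\|z\|_\omega^2+\frac1{2\alpha_n}\big\|\big(b_n-A_n(z-\gamma_n)\big)_+\big\|_Y^2 .$$

Here $(\cdot)_+$ is the positive part of a symmetric matrix and $\|\cdot\|_Y$ is the Frobenius norm. An inner iteration minimizes this convex functional approximately, and the outer iteration takes a damped step:

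$$z_n\in\mathcal K,\qquad\Phi_n(z_n)\le\inf_{\mathcal K}\Phi_n+\alpha_n,\qquad\gamma_{n+1}:=\gamma_n+\theta(z_n-\gamma_n).\tag{1.5}$$

Figure 1.1 shows a realization. As in Bakushinskii's method [5], and unlike in `REGINN`, the penalty acts on the iterate and not on the correction.

```
n := 0;  γ_0 ∈ K arbitrary;
while η^n > δ do
{  z := γ_n;
   for i = 0, ..., r_n − 1 do
   {  W := (b_n − A_n(z − γ_n))_+ / α_n;
      z := z + (2/(i+2)) (clip(A_n^* W / ω) − z);
   }
   γ_{n+1} := γ_n + θ (z − γ_n);
   n := n + 1;
}
```

FIG. 1.1. *A realization of (1.5). The function* `clip` *truncates pointwise to $[\gamma_{\min},\gamma_{\max}]$, and $r_n$ is given in Lemma 2.2.*

Assume that $\gamma^+\in\mathcal K$ and that the Taylor series of $\log\gamma^+$ converges normally on a ball of radius $R>1$; see (2.1). Let the boundary inputs be the polynomials of degree at most $m$. For every sufficiently large $\nu$ we prove that

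$$\|\gamma_n-\gamma^+\|_{L^2(\Omega)}^2\le C_\nu\,(\eta^n+\delta+\varrho^m)\quad\text{for all }\gamma_0\in\mathcal K\text{ and all }n,\tag{1.6}$$

where $\varrho<1$ (Theorem 5.2). The contrast $\kappa$ is arbitrary, and the iterates need not be smooth.

The proof replaces the usual smallness of a source element by a sign. By Dirichlet's principle, $F$ is concave in the Loewner order, a fact exploited by Berryman and Kohn [6] and by Harrach [11]. We show that global convergence follows if the source element is positive semidefinite. For (1.1) this amounts to

$$\gamma^+\omega=\sum_k|\nabla u_k|^2\quad\text{with}\quad\nabla\cdot(\gamma^+\nabla u_k)=0.\tag{1.7}$$

The weight must be chosen without knowing $\gamma^+$. Our main task is therefore to prove (1.7), with one weight, for all $\gamma^+$ in a bounded part of the class (Theorem 3.7). This is an analogue for elliptic equations of the theorems of Quillen [21] and of Catlin and D'Angelo [8] on sums of squared moduli of holomorphic polynomials. Uniqueness for analytic conductivities is classical [19].

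Section 2 fixes the assumptions and treats the inner iteration. Section 3 proves (1.7), and section 4 derives the convex program and the source condition. Section 5 proves (1.6), and section 6 discusses the limits of the result. Two technical proofs are given in Appendices A and B.

## 2. General assumptions and termination of the inner loop

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with $\rho_\Omega:=\max_{\overline\Omega}|x|<1$. Functions are real-valued. On the unit sphere $\mathbb S$, with normalized measure, $\|\cdot\|$ is the $L^2$-norm and $\|\cdot\|_\infty$ the maximum norm.

For a power series $g=\sum_tg_t$, with $g_t$ homogeneous of degree $t$, put

$$|g|_R:=\sum_{t\ge0}R^t\|g_t\|_\infty .$$

This norm is submultiplicative. Kellogg's inequality $\|\partial_ig_t\|_\infty\le t\|g_t\|_\infty$ [15] gives $|\partial_ig|_{R'}\le C|g|_R$ for $R'<R$. We use the same notation for $\ell^2$-valued series, to which Kellogg's inequality extends by taking inner products.

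Our assumption on the exact coefficient is

$$\gamma^+\in\mathcal K,\qquad\gamma^+=e^\sigma,\qquad|\sigma|_R\le M\quad\text{for some }R>1,\ M\ge1.\tag{2.1}$$

Every entire $\sigma$ has a finite norm, for instance every polynomial, band-limited function, or finite sum of Gaussians. For such $\sigma$ the condition $\rho_\Omega<1$ is only a choice of scale.

Both equations have a bilinear form

$$a_\gamma(u,v)=a_0(u,v)+\int_\Omega\gamma\,Du\cdot Dv .$$

For (1.1), $a_0=0$ and $Du=\nabla u$. For (1.2), $a_0(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and $Du=u$. We write $a_\gamma[u]:=a_\gamma(u,u)$ and sum over components when $u$ is a vector. Then $\langle\Lambda_\gamma f,f\rangle$ is the minimum of $a_\gamma[u]$ over all $u\in H^1(\Omega)$ with trace $f$.

Let $f_1,\dots,f_{d_m}$ be an $H^{1/2}(\partial\Omega)$-orthonormal basis of the traces of polynomials of degree at most $m$. Thus $d_m\le(m+1)^d$. Let $u_i^\gamma$ be the solution with trace $f_i$, and let $Y$ be the space of symmetric $d_m\times d_m$ matrices with the Frobenius inner product. Then

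$$F(\gamma)_{ij}=a_\gamma(u_i^\gamma,u_j^\gamma),\qquad(F'(\gamma)h)_{ij}=\int_\Omega h\,Du_i^\gamma\cdot Du_j^\gamma,\qquad F'(\gamma)^*w:=\sum_{i,j}w_{ij}Du_i^\gamma\cdot Du_j^\gamma\in L^1(\Omega).$$

We write $\preceq$ for the Loewner order and assume that $y^\delta\in Y$ satisfies

$$-\delta I\preceq y^\delta-F(\gamma^+)\preceq\delta I.\tag{2.2}$$

An error of size $\delta$ in the operator norm from $H^{1/2}$ to $H^{-1/2}$ gives (2.2) for every $m$, after symmetrization.

**LEMMA 2.1.** *Let $w\in Y$, $w\succeq0$, and put $U^\gamma:=w^{1/2}(u_1^\gamma,\dots,u_{d_m}^\gamma)^T$, so that $F'(\gamma)^*w=|DU^\gamma|^2$. For $\gamma,\tilde\gamma\in\mathcal K$ the linearization error*

$$E(\tilde\gamma,\gamma):=\langle w,F(\gamma)+F'(\gamma)(\tilde\gamma-\gamma)-F(\tilde\gamma)\rangle_Y$$

*satisfies*

$$\gamma_{\min}\int_\Omega|D(U^\gamma-U^{\tilde\gamma})|^2\le E(\tilde\gamma,\gamma)\le\frac1{\gamma_{\min}}\int_\Omega(\tilde\gamma-\gamma)^2|DU^\gamma|^2.\tag{2.3}$$

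*In particular, $F(\tilde\gamma)\preceq F(\gamma)+F'(\gamma)(\tilde\gamma-\gamma)$.*

*Proof.* The vector $V:=U^\gamma-U^{\tilde\gamma}$ has zero trace, so $a_\gamma(U^\gamma,V)=a_{\tilde\gamma}(U^{\tilde\gamma},V)=0$. Hence

$$E(\tilde\gamma,\gamma)=a_{\tilde\gamma}[U^\gamma]-a_{\tilde\gamma}[U^{\tilde\gamma}]=a_{\tilde\gamma}[V]=\int_\Omega(\tilde\gamma-\gamma)\,DU^\gamma\cdot DV .$$

The third expression gives the lower bound. The fourth, with the Cauchy–Schwarz inequality and the lower bound, gives the upper bound. The last assertion follows because $w\succeq0$ is arbitrary. □

The inner loop of Figure 1.1 is a generalized conditional gradient method [7]. We include its standard analysis.

**LEMMA 2.2.** *After $r_n:=1+\lfloor2\kappa^2\|F(\gamma_n)\|_Y^2/\alpha_n^2\rfloor$ steps the inner loop returns a function $z_n$ satisfying (1.5).*

*Proof.* If $|h|\le\gamma_{\max}$, then $\pm A_nh\preceq\kappa F(\gamma_n)$. Comparing diagonal entries in an eigenbasis of $A_nh$ gives $\|A_nh\|_Y\le\kappa\|F(\gamma_n)\|_Y$. Put $C_n:=\kappa^2\|F(\gamma_n)\|_Y^2/\alpha_n$.

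Let $z$ be the $i$th inner iterate, $t:=2/(i+2)$, and $\hat z:=\operatorname{clip}(A_n^*W/\omega)$. The function $\hat z$ minimizes $\frac12\|\cdot\|_\omega^2-\langle W,A_n\,\cdot\,\rangle_Y$ over $\mathcal K$. The map $X\mapsto\frac12\|X_+\|_Y^2$ is convex with the 1-Lipschitz gradient $X_+$. Therefore

$$\begin{aligned}\Phi_n(z+t(\hat z-z))&\le\Phi_n(z)+t\Big(\tfrac12\|\hat z\|_\omega^2-\tfrac12\|z\|_\omega^2-\langle W,A_n(\hat z-z)\rangle_Y\Big)+\tfrac12t^2C_n\\&\le\Phi_n(z)-t\big(\Phi_n(z)-\inf\nolimits_{\mathcal K}\Phi_n\big)+\tfrac12t^2C_n .\end{aligned}$$

By induction the $i$th iterate, $i\ge1$, exceeds the infimum by at most $2C_n/(i+2)$. For $i=r_n$ this is at most $\alpha_n$. □

## 3. Sums of squares of solutions

In this section we work on $B$. Unless stated otherwise, constants $C$ depend only on $d$, $R$, and $M$. They never depend on $\nu$.

### 3.1. Harmonic expansions: Preliminaries

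For the basic facts on spherical harmonics see [4, Chapter 5]. Let $\mathsf H_l$ be the space of homogeneous harmonic polynomials of degree $l$. Denote its dimension by $N_l$ and its reproducing kernel by $Z_l(x,\xi)$. A homogeneous polynomial $p$ of degree $t$ lies in a rotation invariant space of dimension at most $(1+t)^d$, so

$$\|p\|_\infty\le(1+t)^{d/2}\|p\|.\tag{3.1}$$

For integer pairs $\mathbf k=(k_1,k_2)$ with $k_1\ge k_2\ge0$ put

$$\mathsf P_{\mathbf k}:=|x|^{2k_2}\,\mathsf H_{k_1-k_2},\qquad|\mathbf k|:=k_1+k_2 .$$

Pairs are ordered componentwise. Every formal power series has a unique expansion $p=\sum p_{\mathbf k}$ with $p_{\mathbf k}\in\mathsf P_{\mathbf k}$. Components of the same degree $|\mathbf k|$ are orthogonal on $\mathbb S$.

For $H\in\mathsf H_l$ one has $x_iH=H^++|x|^2H^-$ and $\partial_iH=(2l+d-2)H^-$. Here $H^\pm\in\mathsf H_{l\pm1}$, $\|H^\pm\|\le\|H\|$, and $\mathsf H_{-1}=\{0\}$. Hence multiplication by a series maps $\mathsf P_{\mathbf k}$ to components $\mathbf k'\ge\mathbf k$. Moreover, for $l=k_1-k_2$,

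$$\partial_i(|x|^{2k_2}H)=2k_2\,|x|^{2k_2-2}H^++(2k_1+d-2)\,|x|^{2k_2}H^-.\tag{3.2}$$

The two terms have indices $(k_1,k_2-1)$ and $(k_1-1,k_2)$. A right inverse of $\Delta$ on formal series is given by

$$Gp:=\frac{|x|^2p}{(2k_1+d)(2k_2+2)}\in\mathsf P_{\mathbf k+(1,1)},\qquad p\in\mathsf P_{\mathbf k}.\tag{3.3}$$

Define numbers $\beta(a,b,l)$ by $Z_aZ_b=\sum_l\beta(a,b,l)Z_l$ on $\mathbb S\times\mathbb S$. The next lemma is proved in Appendix A.

**LEMMA 3.1.** *The numbers $\beta(a,b,l)$ are nonnegative. They vanish unless $|a-b|\le l\le a+b$ and $a+b-l$ is even. Further:*

(a) *$\beta(a,a,0)=N_a$, and $\beta(a,b,a-b)>0$ for $a\ge b$.*

(b) *There is $L_0=L_0(d)\ge0$ such that, whenever $\beta(a,b,l)>0$,*

$$\beta(a',b',l')\le C(1+|a-a'|+|b-b'|+|l-l'|)^{L_0}\beta(a,b,l).$$

(c) *For fixed $l$, $\ \sum_{a+b=2j+l}\beta(a,b,l)/\sqrt{N_aN_b}\to1$ as $j\to\infty$.*

A *kernel* is a formal sum $K(x,x')$ with one component in each space $\mathsf H_a\otimes\mathsf H_b$. Its diagonal is the formal series $\Pi_0K(x):=K(x,x)$. For $H\in\mathsf H_l$ put

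$$K_{ab}H(x,x'):=\int_{\mathbb S}Z_a(x,\xi)Z_b(x',\xi)H(\xi)\,d\xi .$$

By the definition of $\beta$,

$$\Pi_0K_{ab}H=\beta(a,b,l)\,|x|^{a+b-l}H.\tag{3.4}$$

Let $\pi_l$ be the orthogonal projection of $L^2(\mathbb S)$ onto $\mathsf H_l$. The map $K_{ab}:\mathsf H_l\to\mathsf H_a\otimes\mathsf H_b$ is the adjoint of $\pi_l\Pi_0$. So (3.4) yields, with the norm of $L^2(\mathbb S\times\mathbb S)$ on tensors,

$$\|K_{ab}H\|=\sqrt{\beta(a,b,l)}\,\|H\|,\qquad\|\pi_l\Pi_0K\|\le\sqrt{\beta(a,b,l)}\,\|K\|\quad(K\in\mathsf H_a\otimes\mathsf H_b).\tag{3.5}$$

### 3.2. Products of solutions

Let $|q|_R\le M$, and let $q$ also denote multiplication by $q$. The operator

$$T:=\sum_{n\ge0}(Gq)^n$$

is defined on formal series, since $Gq$ raises the degree. It maps harmonic series to solutions of $\Delta v=qv$, like the classical operators of Bergman and Vekua [23]. We put

$$\Pi K:=\Pi_0\big((T\otimes T)K\big).$$

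Thus $\Pi K$ is a linear combination of products of two solutions. The next lemma, proved in Appendix B, says that $\Pi$ is a strictly triangular perturbation of $\Pi_0$. A related triangular structure of the linearized problem in the disk was used by Garde and Hyvönen [9].

**LEMMA 3.2.** *Let $\beta:=\beta(a,b,l)>0$, $j:=(a+b-l)/2$, $\mathbf k:=(j+l,j)$, and $H\in\mathsf H_l$. The series*

$$p:=\beta^{-1}\Pi K_{ab}H-|x|^{2j}H$$

*has only components $\mathbf k'\ge\mathbf k+(1,1)$. With $t:=|\mathbf k'|-|\mathbf k|$, they satisfy*

$$\|p_{\mathbf k'}\|\le\frac C{j+1}(1+t)^{L_0+3}R^{-t}\|H\|.$$

We now choose a norm in which such perturbations are small. We have $c=\sum_jc_j|x|^{2j}$, where

$$c_0=1,\qquad\frac{c_{j+1}}{c_j}=\frac{j+\nu}{j+1}\ge1.\tag{3.6}$$

Put $L:=L_0+d/2+2$ and

$$\tau_{\mathbf k}:=\frac{\sqrt{c_{k_1}c_{k_2}}}{(1+k_1-k_2)^L},\qquad\|p\|_\nu:=\sup_{\mathbf k}\frac{\|p_{\mathbf k}\|}{\tau_{\mathbf k}}.$$

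The series of finite norm form a Banach space $\mathcal Q_\nu$, and $\|c\|_\nu=1$.

Given $\mathbf k'$ and $t$, there are at most $t+1$ pairs $\mathbf k\le\mathbf k'$ with $|\mathbf k'|-|\mathbf k|=t$. Each satisfies $\tau_{\mathbf k}\le(1+t)^L\tau_{\mathbf k'}$. Consequently,

$$\|gp\|_\nu\le\|p\|_\nu\sum_t(1+t)^{L+1}\|g_t\|_\infty.\tag{3.7}$$

**LEMMA 3.3.** *Fix $i\in\{1,2\}$. For each $\mathbf k$ let $p^{\mathbf k}$ be a series having only components $\mathbf k'\ge\mathbf k$ with $k_i'>k_i$. Assume that*

$$\|p^{\mathbf k}_{\mathbf k'}\|\le\frac{\tau_{\mathbf k}}{k_i+1}(1+t)^{L_0+3}R^{-t},\qquad t=|\mathbf k'|-|\mathbf k|.$$

*Then $\|\sum_{\mathbf k}p^{\mathbf k}\|_\nu\le C\nu^{-1/2}$.*

*Proof.* For the pairs in question, (3.6) gives

$$\frac{\tau_{\mathbf k}}{(k_i+1)\tau_{\mathbf k'}}\le\frac{(1+t)^L}{k_i+1}\Big(\frac{k_i+1}{k_i+\nu}\Big)^{1/2}\le(1+t)^L\nu^{-1/2}.$$

So the norm is at most $\nu^{-1/2}\sum_t(1+t)^{L+L_0+4}R^{-t}$. □

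### 3.3. Positive kernels

Choose orthonormal bases $\{H_{a,\iota}\}_\iota$ of the spaces $\mathsf H_a$, and put $e_{a,\iota}:=\sqrt{c_a/N_a}\,H_{a,\iota}$. For a kernel $K$, let $[K]$ be its infinite matrix of coefficients with respect to $e_{a,\iota}\otimes e_{b,\iota'}$. We seek a kernel with prescribed $\Pi K$ whose matrix is a bounded positive operator on $\ell^2$. It will consist of a positive main term and a small correction.

The correction is built as follows. For $p=\sum_{\mathbf k}|x|^{2k_2}H_{\mathbf k}$, let $\mathcal Jp$ be the symmetrization in $(x,x')$ of

$$\sum_{\mathbf k}\beta(k_1,k_2,k_1-k_2)^{-1}K_{k_1k_2}H_{\mathbf k}.$$

**LEMMA 3.4.** *There is a constant $C_1$, independent of $\nu$, such that for $p\in\mathcal Q_\nu$*

$$\|[\mathcal Jp]\|_{\ell^2\to\ell^2}\le C_1\|p\|_\nu,\qquad\|\Pi\mathcal Jp-p\|_\nu\le C\nu^{-1/2}\|p\|_\nu .$$

*Proof.* Symmetrization does not change $\Pi K$, so the second estimate follows from Lemmas 3.2 and 3.3 with $i=2$.

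The matrix $[K_{ab}H]$ has a single block, with entries

$$\Big(\frac{N_aN_b}{c_ac_b}\Big)^{1/2}\int_{\mathbb S}H_{a,\iota}H_{b,\iota'}H .$$

Its norm is at most $(N_aN_b/(c_ac_b))^{1/2}\|H\|_\infty$. For fixed $l$ the blocks $(j+l,j)$ occupy distinct rows and distinct columns. With (3.1) we get

$$\|[\mathcal Jp]\|_{\ell^2\to\ell^2}\le\|p\|_\nu\sum_l(1+l)^{d/2-L}\sup_j\frac{\sqrt{N_jN_{j+l}}}{\beta(j+l,j,l)}.$$

By Lemma 3.1(a) and (b), the supremum is at most $C(1+l)^{L_0}$. The sum converges by the choice of $L$. □

The main term is a Toeplitz matrix, in the spirit of [8, 21]. Let $\mu$ be the distribution of $\sqrt s\,\xi$, where $\xi$ is uniform on $\mathbb S$ and $s$ is independent with density $(\nu-1)(1-s)^{\nu-2}$ on $(0,1)$. Then $\int|x|^{2j}d\mu=1/c_j$, so the functions $\sqrt{c_a}H_{a,\iota}$ are orthonormal in $L^2(\mu)$. For a polynomial $g$, let $K^g$ be the kernel with matrix entries

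$$\sqrt{c_ac_b}\int g\,H_{a,\iota}H_{b,\iota'}\,d\mu .$$

By orthonormality,

$$(\inf\nolimits_Bg)\,I\preceq[K^g]\preceq(\sup\nolimits_Bg)\,I.\tag{3.8}$$

**LEMMA 3.5.** *We have $\|\Pi K^g-gc\|_\nu\to0$ as $\nu\to\infty$. The convergence is uniform for $|q|_R\le M$ and for $g$ in a bounded set of polynomials of bounded degree.*

*Proof.* By linearity it suffices to treat one polynomial $g=|x|^{2i}H$ with $H\in\mathsf H_l$. In this proof constants may depend on $g$. We have

$$K^g=\sum_j\sum_{a+b=2j+l}\chi_{ab}\frac{K_{ab}H}{\beta(a,b,l)},\qquad\chi_{ab}:=\frac{\beta(a,b,l)}{\sqrt{N_aN_b}}\,\frac{c_ac_b}{c_{j+l+i}}\ge0.$$

Pairs with $\beta(a,b,l)=0$ are omitted, since $K_{ab}H=0$ for them by (3.5). Let $\chi_j$ be the sum of the $\chi_{ab}$ with $a+b=2j+l$, and put $c_k:=0$ for $k<0$. Then

$$\Pi_0K^g=\sum_j\chi_j|x|^{2j}H,\qquad gc=\sum_jc_{j-i}|x|^{2j}H .$$

We claim that

$$\sup_j\frac{|\chi_j-c_{j-i}|}{\sqrt{c_jc_{j+l}}}\to0\quad\text{as }\nu\to\infty.\tag{3.9}$$

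If $i=l=0$, then $\chi_j=c_j$. So let $i+l>0$.

Consider large $j$ first. By (3.6), the second differences of $\log c_k$ are $\mathrm O(1/k)$, uniformly in $\nu$. The four indices $a$, $b$, $j+l+i$, $j-i$ lie within a fixed distance of $j$, and the first two have the same sum as the last two. Hence

$$\frac{c_ac_b}{c_{j+l+i}\,c_{j-i}}=1+\mathrm O(1/j)$$

uniformly in $\nu$. Lemma 3.1(c) now gives $\chi_j/c_{j-i}\to1$ as $j\to\infty$, uniformly in $\nu$. Since $c_{j-i}\le\sqrt{c_jc_{j+l}}$, the quotient in (3.9) is uniformly small for large $j$.

For each of the finitely many remaining $j$ we use $c_k\sim\nu^k/k!$ as $\nu\to\infty$. It shows that the quotient is $\mathrm O(\nu^{-i-l/2})$. This proves (3.9), and therefore $\|\Pi_0K^g-gc\|_\nu\to0$.

By (3.9), $\chi_j\le C\tau_{(j+l,j)}$ for large $\nu$. Since $\chi_{ab}\ge0$, Lemmas 3.2 and 3.3 give $\|\Pi K^g-\Pi_0K^g\|_\nu\le C\nu^{-1/2}$. □

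### 3.4. The representation

**PROPOSITION 3.6.** *There are $\varepsilon_0>0$ and $\nu_1\ge2$, depending only on $d,R,M$, with the following property. Let $\nu\ge\nu_1$, $|q|_R\le M$, $|g|_R\le M$, $g\ge1/M$ on $B$, and $\|P-gc\|_\nu\le\varepsilon_0$. Then there is an $\ell^2$-valued series $\mathbf v=(v_k)$ with*

$$\Delta v_k=qv_k,\qquad\sum_kv_k^2=P\quad\text{in }B.$$

*For $0<\rho<1$ it satisfies $|\mathbf v|_\rho\le C_\rho(1-\rho)^{-\nu/2}$, where $C_\rho$ depends only on $d,R,M,\rho$.*

*Proof.* Put $\varepsilon_0:=1/(12C_1M)$. By (3.7), a Taylor polynomial $\tilde g$ of $g$, of a degree depending only on $d,R,M$, satisfies

$$\tilde g\ge\frac1{2M}\ \text{ on }B,\qquad\|(g-\tilde g)c\|_\nu\le\varepsilon_0 .$$

By Lemmas 3.4 and 3.5 we can choose $\nu_1$ such that, for $\nu\ge\nu_1$,

$$\|\Pi\mathcal J-I\|_{\mathcal Q_\nu\to\mathcal Q_\nu}\le\tfrac12,\qquad\|\Pi K^{\tilde g}-\tilde gc\|_\nu\le\varepsilon_0 .$$

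The Neumann series yields $p$ with $\Pi\mathcal Jp=P-\Pi K^{\tilde g}$ and $\|p\|_\nu\le6\varepsilon_0$. The symmetric kernel $K:=K^{\tilde g}+\mathcal Jp$ then satisfies $\Pi K=P$. By Lemma 3.4, $[\mathcal Jp]$ has norm at most $1/(2M)$. So (3.8) gives

$$0\preceq[K]\preceq(M+1)I .$$

Let $\mathbf e:=(e_{a,\iota})$ and $\mathbf v:=[K]^{1/2}T\mathbf e$. Each homogeneous part of $T\mathbf e$ has only finitely many nonzero entries. As formal series, therefore, $\Delta\mathbf v=q\mathbf v$ and

$$|\mathbf v|^2=\langle[K]T\mathbf e,T\mathbf e\rangle_{\ell^2}=\Pi K=P .$$

It remains to prove convergence. By (B.1) in Appendix B,

$$\|\mathbf v_t\|^2\le C\sum_{a\le t}c_aR^{-2(t-a)}\le Cc_t .$$

Moreover, $c_t\rho^t\le\sum_jc_j\rho^j=(1-\rho)^{-\nu}$. With (3.1) we obtain

$$|\mathbf v|_\rho\le C(1-\rho)^{-\nu/2}\sum_t(1+t)^{d/2}\rho^{t/2}.$$

Thus the series converges locally uniformly in $B$, together with its derivatives, and the formal identities hold pointwise. □

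**THEOREM 3.7.** *Let $R>1$ and $M\ge1$. There is $\nu_0=\nu_0(d,R,M)\ge2$ such that the following holds for $\nu\ge\nu_0$. Let $\gamma=e^\sigma$ with $|\sigma|_R\le M$, and let $|g|_R\le e^M$ and $g\ge e^{-M}$ on $B$. Then there is an $\ell^2$-valued series $\mathbf u=(u_k)$ of solutions of (1.1), respectively (1.2), in $B$ such that*

$$\sum_k|Du_k|^2=g\,\omega\quad\text{in }B.\tag{3.10}$$

*Moreover, $|\mathbf u|_\rho\le C_\rho(1-\rho)^{-\nu/2}$ for $0<\rho<1$.*

*Proof.* For (1.2), apply Proposition 3.6 with $q=\gamma$, $P=gc$, and $e^M$ in place of $M$.

For (1.1), put $R':=(1+R)/2$ and $\Delta_\sigma:=\Delta+\nabla\sigma\cdot\nabla$. We use the preceding results with $R'$ in place of $R$. First we show that, for a series $b$,

$$\|G(bp)\|_\nu+\|G(b\,\partial_ip)\|_\nu\le C\nu^{-1/2}|b|_{R'}\|p\|_\nu.\tag{3.11}$$

For $G(bp)$ this follows directly from (3.3) and Lemma 3.3. For $G(b\,\partial_ip)$ we follow the two terms of (3.2) through multiplication by $b$ and application of $G$. The first term ends in components $\mathbf k'\ge(k_1+1,k_2)$, with a numerical factor at most

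$$\frac{2k_2}{(2k_1+d)\,2k_2}\le\frac1{k_1+1}.$$

The second ends in components $\mathbf k'\ge(k_1,k_2+1)$, with a factor at most

$$\frac{2k_1+d-2}{(2k_1+d-2)(2k_2+2)}\le\frac1{k_2+1}.$$

(The first term is absent if $k_2=0$, and the second if $k_1=k_2$.) In both cases a gain of $t$ in degree comes from $b_{t-1}$, and $\|b_{t-1}\|_\infty\le|b|_{R'}(R')^{1-t}$. Two applications of Lemma 3.3 give (3.11).

By (3.11), for large $\nu$ the equation

$$p+G(\nabla\sigma\cdot\nabla p)=-G\big((2\nabla g+g\nabla\sigma)\cdot\nabla c+(\Delta_\sigma g)\,c\big)$$

has a solution with $\|p\|_\nu\le C\nu^{-1/2}$. Applying $\Delta$ shows that

$$\Delta_\sigma(gc+p)=g\,\Delta c=g\,\omega .$$

Put $q:=\frac12\Delta\sigma+\frac14|\nabla\sigma|^2$ and $P:=\gamma(gc+p)$. The norms $|q|_{R'}$ and $|\gamma g|_{R'}$ are bounded by a constant, and $\gamma g\ge e^{-2M}$ on $B$. By (3.7), $\|P-\gamma gc\|_\nu\le C\nu^{-1/2}$. For large $\nu$, Proposition 3.6 thus provides $\mathbf v$ with $\Delta\mathbf v=q\mathbf v$ and $|\mathbf v|^2=P$.

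By the Liouville transformation, $\mathbf u:=\sqrt2\,e^{-\sigma/2}\mathbf v$ satisfies $\Delta_\sigma\mathbf u=0$, which is (1.1). Hence

$$|\nabla\mathbf u|^2=\tfrac12\Delta_\sigma|\mathbf u|^2=\Delta_\sigma(gc+p)=g\,\omega .$$

The bound on $\mathbf u$ follows from that on $\mathbf v$. □

## 4. The positive source condition

Theorem 3.7 yields an infinite-dimensional counterpart of Harrach's convex reformulation [11]. The competitors need not be analytic.

**COROLLARY 4.1.** *Assume (2.1) and $\nu\ge\nu_0$. Then $\gamma^+$ is the unique minimizer of $\int_\Omega\gamma\,\omega$, and also of $\|\gamma\|_\omega$, on the convex set*

$$\{\gamma\in L^\infty(\Omega):\ \operatorname{ess\,inf}\gamma>0,\ \Lambda_\gamma\succeq\Lambda_{\gamma^+}\}.$$

*Proof.* The set is convex because $\langle\Lambda_\gamma f,f\rangle$ is a minimum of affine functions of $\gamma$. Let $\gamma$ belong to it, and put $h:=\gamma-\gamma^+$. Apply Theorem 3.7 to $\gamma^+$ and any admissible $g$. Dirichlet's principle gives

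$$\int_\Omega hg\,\omega=\sum_k\big(a_\gamma[u_k]-a_{\gamma^+}[u_k]\big)\ge\sum_k\langle(\Lambda_\gamma-\Lambda_{\gamma^+})u_k,u_k\rangle\ge0 .$$

The choice $g=\gamma^+$ yields $\|\gamma\|_\omega^2\ge\|\gamma^+\|_\omega^2+\|h\|_\omega^2$. The choices $g=1\pm\varphi$ with $|\varphi|_R\le1/2$ yield $\int h\omega\ge|\int h\varphi\,\omega|$. If $\int h\omega\le0$, then $h\omega$ is orthogonal to all polynomials, so $h=0$. □

With finitely many inputs, the source condition holds up to an exponentially small defect. Fix numbers $\varrho$ and $\rho$ with $\rho_\Omega<\varrho<1$ and $\rho_\Omega/\varrho<\rho<1$. From now on $C$ may also depend on $\Omega,\varrho,\rho,\gamma_{\min},\gamma_{\max}$, but not on $\nu,m,n,\delta$.

**LEMMA 4.2.** *Assume (2.1) and $\nu\ge\nu_0$. For every $m$ there is $w\in Y$ with $w\succeq0$ and*

$$\operatorname{tr}w\le C(1-\rho)^{-\nu},\qquad\|F'(\gamma^+)^*w-\gamma^+\omega\|_{L^1(\Omega)}\le C(1-\rho)^{-\nu}\varrho^m .$$

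*Proof.* Take $\mathbf u$ from Theorem 3.7 with $\gamma=g=\gamma^+$, and let $\mathbf u^{(m)}$ be its Taylor polynomial of degree $m$. Since $\rho_\Omega/\rho<\varrho$, Kellogg's inequality gives

$$\|\mathbf u\|_{H^1(\Omega;\ell^2)}\le C(1-\rho)^{-\nu/2},\qquad\|\mathbf u-\mathbf u^{(m)}\|_{H^1(\Omega;\ell^2)}\le C(1-\rho)^{-\nu/2}\varrho^m .$$

Write the trace of $u_k^{(m)}$ as $\sum_i\zeta_{ki}f_i$, and put $w_{ij}:=\sum_k\zeta_{ki}\zeta_{kj}$. Then $w\succeq0$ and $\operatorname{tr}w=\sum_k\|u_k^{(m)}\|^2_{H^{1/2}(\partial\Omega)}$. The trace theorem gives the first bound.

Let $\tilde{\mathbf u}$ be the solution in $\Omega$ with coefficient $\gamma^+$ and the trace of $\mathbf u^{(m)}$. Then $F'(\gamma^+)^*w=|D\tilde{\mathbf u}|^2$, while $\gamma^+\omega=|D\mathbf u|^2$. The stability of the Dirichlet problem gives $\|\tilde{\mathbf u}-\mathbf u\|_{H^1}\le C\|\mathbf u^{(m)}-\mathbf u\|_{H^1}$. The second bound follows by the Cauchy–Schwarz inequality. □

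## 5. Global convergence with rates

We first derive convergence from a positive source element. This step uses no regularity of $\gamma^+$ and no smallness of $w$.

**THEOREM 5.1.** *Let $\gamma^+\in\mathcal K$, and assume (1.4) and (2.2). Suppose that $w\in Y$ satisfies $w\succeq0$ and*

$$\|F'(\gamma^+)^*w-\gamma^+\omega\|_{L^1(\Omega)}\le\varepsilon/\gamma_{\max}.$$

*Put $\bar w:=\operatorname{tr}w$. Then, for any $\gamma_0\in\mathcal K$, any iterates obeying (1.5) stay in $\mathcal K$ and satisfy*

$$\|\gamma_n-\gamma^+\|_\omega^2\le\big(3\kappa\|\gamma_0-\gamma^+\|_\omega^2+8+4\bar w^2\big)\eta^n+8\bar w\,\delta+10\kappa\,\varepsilon.\tag{5.1}$$

*Proof.* The iterates stay in $\mathcal K$ by convexity. We follow the Lagrangian

$$\Psi(\gamma):=\tfrac12\|\gamma\|_\omega^2-\tfrac12\|\gamma^+\|_\omega^2+\langle w,F(\gamma^+)-F(\gamma)\rangle_Y .$$

With $E$ from Lemma 2.1 we have, for $\gamma\in\mathcal K$,

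$$\Big|\Psi(\gamma)-\tfrac12\|\gamma-\gamma^+\|_\omega^2-E(\gamma,\gamma^+)\Big|=\Big|\int_\Omega(\gamma-\gamma^+)\big(\gamma^+\omega-F'(\gamma^+)^*w\big)\Big|\le\varepsilon.\tag{5.2}$$

The source condition also gives

$$\frac1{\gamma_{\min}}\int_\Omega h^2|DU^{\gamma^+}|^2\le\kappa\|h\|_\omega^2+\kappa\varepsilon\quad\text{whenever }|h|\le\gamma_{\max}.\tag{5.3}$$

Put $s_n:=z_n-\gamma_n$. Expanding the square and using the definition of $E$, we find

$$\Psi(\gamma_{n+1})=(1-\theta)\Psi(\gamma_n)+\theta\psi_n-\frac{\theta(1-\theta)}2\|s_n\|_\omega^2+E(\gamma_{n+1},\gamma_n),\tag{5.4}$$

where

$$\psi_n:=\tfrac12\|z_n\|_\omega^2-\tfrac12\|\gamma^+\|_\omega^2+\langle w,F(\gamma^+)-F(\gamma_n)-A_ns_n\rangle_Y .$$

*Bounding $\psi_n$.* By Lemma 2.1 and (2.2),

$$b_n-A_n(\gamma^+-\gamma_n)\preceq y^\delta-\delta I-F(\gamma^+)\preceq0 .$$

Hence $\Phi_n(\gamma^+)=\frac12\|\gamma^+\|_\omega^2$, however far $\gamma_n$ is from $\gamma^+$. With $\xi:=\|(b_n-A_ns_n)_+\|_Y$, condition (1.5) gives

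$$\tfrac12\|z_n\|_\omega^2-\tfrac12\|\gamma^+\|_\omega^2\le\alpha_n-\frac{\xi^2}{2\alpha_n}.$$

Further, $F(\gamma^+)-F(\gamma_n)-A_ns_n\preceq(b_n-A_ns_n)_++2\delta I$. Since $w\succeq0$ and $\|w\|_Y\le\bar w$, we obtain

$$\psi_n\le\alpha_n-\frac{\xi^2}{2\alpha_n}+\bar w\,\xi+2\bar w\,\delta\le\Big(1+\frac{\bar w^2}2\Big)\eta^n+2\bar w\,\delta.\tag{5.5}$$

*Bounding the linearization error.* We use

$$|DU^{\gamma_n}|^2\le2|DU^{\gamma^+}|^2+2|D(U^{\gamma_n}-U^{\gamma^+})|^2$$

and $|s_n|\le\gamma_{\max}$. Both halves of (2.3), together with (5.3), give

$$E(\gamma_{n+1},\gamma_n)\le\frac{\theta^2}{\gamma_{\min}}\int_\Omega s_n^2|DU^{\gamma_n}|^2\le2\theta^2\kappa\big(\|s_n\|_\omega^2+\varepsilon\big)+2\theta^2\kappa^2E(\gamma_n,\gamma^+).$$

By (1.4), $2\theta^2\kappa\le2\theta^2\kappa^2\le\frac25\theta\le\frac12\theta(1-\theta)$. By (5.2), $0\le E(\gamma_n,\gamma^+)\le\Psi(\gamma_n)+\varepsilon$. Thus

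$$E(\gamma_{n+1},\gamma_n)\le\frac{\theta(1-\theta)}2\|s_n\|_\omega^2+\frac\theta2\Psi(\gamma_n)+\theta\varepsilon.\tag{5.6}$$

*The recursion.* Inserting (5.5) and (5.6) into (5.4) yields

$$\Psi(\gamma_{n+1})\le\Big(1-\frac\theta2\Big)\Psi(\gamma_n)+\theta\Big(\Big(1+\frac{\bar w^2}2\Big)\eta^n+2\bar w\,\delta+\varepsilon\Big).$$

As $\eta=1-\theta/4$, induction gives

$$\Psi(\gamma_n)\le\max\{\Psi(\gamma_0),\,4+2\bar w^2\}\,\eta^n+4\bar w\,\delta+2\varepsilon .$$

By (5.2), (2.3), and (5.3),

$$\Psi(\gamma_0)\le\big(\tfrac12+\kappa\big)\|\gamma_0-\gamma^+\|_\omega^2+(\kappa+1)\varepsilon .$$

Finally, (5.2) gives $\|\gamma_n-\gamma^+\|_\omega^2\le2\Psi(\gamma_n)+2\varepsilon$. These three estimates imply (5.1). □

Lemma 4.2 supplies the source element, and we arrive at the main result.

**THEOREM 5.2.** *Consider (1.1) or (1.2) on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, with $\rho_\Omega<\varrho<1$. Assume (1.4), (2.1), (2.2), and $\nu\ge\nu_0(d,R,M)$. Then, for every $\gamma_0\in\mathcal K$ and all $n$ and $m$, the iterates (1.5) satisfy*

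$$\|\gamma_n-\gamma^+\|_{L^2(\Omega)}^2\le C\,\Gamma^\nu\,(\eta^n+\delta+\varrho^m).\tag{5.7}$$

*Here $\Gamma$ depends only on $\rho_\Omega$ and $\varrho$, and $C$ depends only on $\Omega,\varrho,R,M,\gamma_{\min},\gamma_{\max}$.*

*In particular, let $0<\delta<1$ and $m=\lceil\log_\varrho\delta\rceil$. The algorithm of Figure 1.1 stops after $n(\delta)=\lceil\log_\eta\delta\rceil$ Newton steps. For fixed $\nu$ and $\theta$,*

$$\|\gamma_{n(\delta)}-\gamma^+\|_{L^2(\Omega)}=\mathrm O(\sqrt\delta)\quad\text{as }\delta\to0,$$

*uniformly in $\gamma_0\in\mathcal K$. It uses $\mathrm O(|\log\delta|^d)$ boundary inputs and $\mathrm O(\delta^{-2}|\log\delta|^d)$ inner steps in total.*

*If $R$ and $M$ are unknown, choose $\nu=\nu(\delta)\to\infty$ with $\nu(\delta)=\mathrm o(|\log\delta|)$. Then the error is $\mathrm O(\delta^{\vartheta})$ for every $\vartheta<1/2$.*

*Proof.* Fix $\rho$ as in section 4 and put $\Gamma:=(1-\rho)^{-2}$. Since $\rho>\rho_\Omega^2$, we have on $\Omega$

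$$1\le\omega\le C\nu^2(1-\rho_\Omega^2)^{-\nu}\le C\,\Gamma^\nu .$$

So $\|\gamma_0-\gamma^+\|_\omega^2\le C\Gamma^\nu$, and (5.7) follows from Lemma 4.2 and Theorem 5.1.

By Lemma 2.2 the algorithm satisfies (1.5). Since $\|F(\gamma_n)\|_Y^2\le Cd_m$, we have $r_n\le Cd_m\eta^{-2n}$. Summing over $n<n(\delta)$ gives the number of inner steps. For the last assertion, note that $\nu(\delta)\ge\nu_0$ for small $\delta$ and that $\Gamma^{\nu(\delta)}=\delta^{-\mathrm o(1)}$. □

## 6. Concluding remarks

For coefficients satisfying (2.1), Theorem 5.2 gives convergence with rates without the factorization (1.3) and without a good starting guess. The source condition is proved and need not be assumed. With $\theta=1/(5\kappa^2)$, the convergence factor $\eta$ depends on the contrast alone.

The result has limits. It concerns the iteration (1.5), and we claim nothing for unmodified `REGINN` with conjugate gradients. Assumption (2.1) is stronger than real analyticity on $\overline\Omega$. A small uniform deviation from a coefficient satisfying (2.1) can be absorbed into $\delta$, but this does not give convergence for general smooth conductivities.

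We have not computed $\nu_0$, the constant in (5.7) grows exponentially with $\nu$, and we do not claim that the exponent $1/2$ is optimal. Forward problems are assumed to be solved exactly, and the method has not been tested numerically.

Theorem 5.1 itself holds for bounded measurable coefficients. To extend the result to another class, it therefore suffices to find a weight for which (1.7) holds on that class.

## Appendix A. Proof of Lemma 3.1

For $d=2$ we have $Z_0=1$ and $Z_a=2\cos a\phi$ for $a\ge1$, where $\phi$ is the angle between the arguments. For $a,b\ge1$ this gives $Z_aZ_b=Z_{a+b}+Z_{|a-b|}$ if $a\ne b$, and $Z_a^2=Z_{2a}+2Z_0$. All nonzero coefficients equal 1 or 2, and the sum in (c) equals 1 for $j\ge1$. The lemma follows.

For $d\ge3$ put $\lambda:=d/2-1$. In terms of Gegenbauer polynomials and rising factorials,

$$Z_l(x,\xi)=\frac{l+\lambda}\lambda C_l^\lambda(x\cdot\xi)\quad(x,\xi\in\mathbb S),\qquad N_l=\frac{l+\lambda}\lambda\frac{(2\lambda)_l}{l!}.$$

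We use Dougall's linearization formula [3, Theorem 6.8.2]. In this normalization it says that $\beta(a,b,l)=0$ unless $a=j+i$ and $b=j+l-i$ with integers $j\ge0$ and $0\le i\le l$. In that case

$$\beta(a,b,l)=\left[\frac{(a+\lambda)(b+\lambda)}{\lambda\,(j+l+\lambda)}\,\frac{(\lambda)_j}{j!}\,\frac{(2\lambda)_{j+l}}{(\lambda)_{j+l}}\right]\left[\binom li\frac{(\lambda)_i(\lambda)_{l-i}}{(2\lambda)_l}\right].$$

This proves the statements on sign and support, and (a).

For $s>0$, the quotient $(s)_k/k!$ lies between positive constant multiples of $(1+k)^{s-1}$. So a nonzero $\beta$ is comparable to a product of fixed powers of

$$1+a,\quad1+b,\quad1+l,\quad1+j,\quad1+j+l,\quad1+i,\quad1+l-i .$$

Between two triples with nonzero $\beta$, each of these numbers changes by a factor of at most $1+|a-a'|+|b-b'|+|l-l'|$. This proves (b).

The first bracket, divided by $N_j$, equals

$$\frac{(a+\lambda)(b+\lambda)}{(j+\lambda)(j+l+\lambda)}\,\frac{(2\lambda+j)_l}{(\lambda+j)_l}.$$

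For fixed $l$ this tends to 1 as $j\to\infty$, and so does $\sqrt{N_aN_b}/N_j$. The second bracket sums over $i$ to 1 by the Chu–Vandermonde identity. This proves (c). □

## Appendix B. Proof of Lemma 3.2

Write $T=\sum_tT_t$, where $T_t$ raises the degree by $t$. Then $T_0=I$. For $t\ge1$, $T_t$ is the sum of the words

$$Gq_{m_n}\cdots Gq_{m_1},\qquad\sum_i(m_i+2)=t .$$

Apply such a word to $h\in\mathsf H_a=\mathsf P_{(a,0)}$. The $i$th factor $G$ acts on components $\mathbf k\ge(a+i-1,i-1)$, where its norm is at most $1/(4i(a+i))$. So the word has norm at most $\prod_i\|q_{m_i}\|_\infty/((a+1)\,n!)$ on $\mathsf H_a$. Summing over all words gives

$$\|T_th\|\le\frac{e^{R^2M}}{a+1}R^{-t}\|h\|,\qquad h\in\mathsf H_a,\ t\ge1.\tag{B.1}$$

Since $T_th$ has only components $\mathbf k\ge(a,0)$ with $|\mathbf k|=a+t$, its restriction to $\mathbb S$ has harmonic degrees between $a-t$ and $a+t$.

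*The components that occur.* By (3.4), the term $T_0\otimes T_0$ cancels $|x|^{2j}H$. Each remaining term of $p$ comes from two words, one in each variable and one possibly empty. Together they contain $n\ge1$ factors $G$ and polynomials $q_{m_1},\dots,q_{m_n}$. Put $\bar m:=\sum m_i$. The term is homogeneous of degree $2j+l+\bar m+2n$.

We claim that it contains only harmonic degrees $l'$ with

$$|l'-l|\le\bar m.\tag{B.2}$$

Replace the $q_{m_i}$ by arbitrary homogeneous polynomials $g_i$ of the same degrees, and integrate the term against $H'\in\mathsf H_{l'}$ over $\mathbb S$. This defines a multilinear form in $(H,g_1,\dots,g_n,H')$, which we complexify. It is invariant under the simultaneous action of $O(d)$, because $G$, $K_{ab}$, $\Pi_0$, and products are equivariant.

Under rotations of the $(x_1,x_2)$-plane, a polynomial of degree $k$ has only frequencies of modulus at most $k$. If $l'>l+\bar m$, the form therefore vanishes for $H'=(x_1+\mathrm ix_2)^{l'}$ and all other arguments. By invariance it vanishes on the $O(d)$-orbit of this polynomial, which spans the complexified space $\mathsf H_{l'}$. So the form is zero. Exchanging the roles of $H$ and $H'$ treats the case $l>l'+\bar m$ and proves (B.2).

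A component $\mathbf k'$ of the term thus satisfies

$$k_1'=\tfrac12(|\mathbf k'|+l')\ge j+l+n,\qquad k_2'=\tfrac12(|\mathbf k'|-l')\ge j+n .$$

This is the first assertion.

*Their size.* Fix such a $\mathbf k'$. Let $t=|\mathbf k'|-|\mathbf k|$ and $l'=k_1'-k_2'$, so that $t\ge1$ and $|l'-l|\le t$. On $\mathbb S$ we have $p_{\mathbf k'}=\beta^{-1}\pi_{l'}\Pi_0X$, where

$$X:=\sum_{t_1+t_2=t}(T_{t_1}\otimes T_{t_2})K_{ab}H .$$

Since $|a-b|\le l$, we have $a,b\ge j$. So (B.1) and (3.5) give

$$\|X\|\le\frac C{j+1}(1+t)R^{-t}\sqrt\beta\,\|H\| .$$

On $\mathbb S\times\mathbb S$, the tensor $X$ is an orthogonal sum of at most $(2t+1)^2$ components in spaces $\mathsf H_{a'}\otimes\mathsf H_{b'}$ with $|a'-a|,|b'-b|\le t$. Applying (3.5) and Lemma 3.1(b) to each of them yields

$$\|\pi_{l'}\Pi_0X\|\le C(1+t)^{2+L_0/2}\sqrt\beta\,\|X\| .$$

The two factors $\sqrt\beta$ cancel $\beta^{-1}$, and the asserted bound follows. □
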